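# On the Path Complexity of Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of kernel quantile regression follows a piecewise linear path as the regularization parameter or a single response varies. Exact algorithms for tuning and for conformal prediction visit every piece. In experiments the number of pieces is a small multiple of the sample size $n$, but it has been open whether any polynomial bound holds. Our answer has three parts:

1. *Random data can give exponentially long paths.* For the linear and Gaussian kernels, there are regression models with Gaussian noise whose i.i.d. samples give $e^{\Omega(n)}$ pieces. One fixed smooth kernel on $[0,1]$, with uniform inputs, gives $\exp(\Omega(n/\log^2 n))$ pieces for all large $n$.
2. *Long paths need very weak regularization.* With noisy responses and any bounded kernel, the expected number of pieces above $\lambda_0$ is $O(n/\sqrt{\lambda_0})$.
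3. *Jittering the case weights shortens the whole path.* A jitter of relative size $\delta$ gives $O(n^2\sqrt{\log n/\delta})$ expected pieces for every kernel and every design.

The exponents of $\lambda_0$ and $\delta$ are both optimal.

## 1 Introduction

Kernel quantile regression is a standard estimator of conditional quantiles (Takeuchi et al., 2006; Li, Liu and Zhu, 2007). It is also the computational core of conformal prediction with conditional guarantees (Gibbs et al., 2025). In both roles it must be solved for a continuum of parameter values.

Li, Liu and Zhu (2007) gave an algorithm that follows the solution through all values of the regularization parameter. They observed a number of breakpoints roughly proportional to $n$. The recent SpeedCP method follows that path and a second one, along which the response of a test point varies. Its authors give an informal argument suggesting $2(n+1)$ breakpoints in their setting, and record that a polynomial bound for general kernel quantile regression is an open question (SpeedCP, 2025, Appendix B.4.4).

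More is known for neighbouring problems. The paths of the support vector machine and the Lasso can be exponentially long (Gärtner et al., 2012; Mairal and Yu, 2012), through constructions that fix every number in the data. A Gaussian perturbation of the design makes the Lasso path polynomial (Li and Singer, 2018; Sharma, 2026). Portnoy (1991) bounded the breakpoints in the quantile level for linear quantile regression in fixed dimension. None of these upper bounds covers a general kernel, whose Gram matrix may be arbitrarily ill conditioned.

This leaves three questions. First, does random sampling rule out long paths? Second, what can be guaranteed over the values of the regularization parameter used in practice? Finally, is there a small change to the estimator that makes the whole path short?

**Our contributions: lower and upper bounds for random data.** We answer each question.

1. *Exponential paths:* the estimator can be made to evaluate a deep network whose units are created by the sample. The path is then exponentially long on i.i.d. data (Theorem 1).
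2. *Polynomial bounds under regularization:* the expected number of residual sign changes equals the length of certain leave-one-out curves. We bound this length for both paths (Theorems 2 and 3).
3. *Weight jitter:* random case weights give a polynomial bound with no condition number (Theorem 4). One example shows that the square roots in our bounds are necessary (Theorem 5).

Several ingredients have precedents. Repeated folding produces exponentially many linear pieces in Montúfar et al. (2014) and Telgarsky (2015), and Mairal and Yu (2012) also triple a path at each step. Xie and Seung (2003) recover a feedforward network from an energy with geometrically decaying layer weights. Raghu et al. (2017) relate the transitions of a random network to the length of a trajectory. Perturbing the bounds of a linear program while fixing its matrix appears in Kelner and Spielman (2006) and Bach et al. (2025). Our last example adapts the folding constraints of Ben-Tal and Nemirovski (2001), which Huiberts et al. (2023) used for smoothed lower bounds on the simplex method.

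## 2 Measures of Path Complexity

Fix $\tau\in(0,1)$ and put $\tau_*=\min(\tau,1-\tau)$ and $\rho(r)=\max(\tau r,(\tau-1)r)$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $n\ge2$. Kernel quantile regression solves

$$\min_{b\in\mathbb R,\ f\in\mathcal H}\ \frac1n\sum_{i=1}^n w_i\,\rho\big(y_i-b-f(x_i)\big)+\frac\lambda2\|f\|^2. \tag{1}$$

The weights are $w_i=1$ until Section 3. The optimal $f$ is unique, and we take the smallest optimal $b$. We write $v_i=b+f(x_i)$ for the fitted values, $r_i=y_i-v_i$ for the residuals, and $t=1/(n\lambda)$.

**Definition.** The *regularization path* is the solution as a function of $t>0$. The *response path* is the solution as a function of $y_n\in\mathbb R$, with $\lambda$ and the other data fixed.

### 2.1 Residual Patterns

**Definition.** The *pattern* of a solution is $(\operatorname{sign}r_i)_i\in\{-1,0,1\}^n$. We write $N(J)$ for the number of distinct patterns on the regularization path for $\lambda$ in an interval $J$, and $N=N((0,\infty))$. We write $N_{\rm resp}$ for the number on the response path.

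Each pattern occupies one interval, on which the solution is affine (Lemma 1). The number of breakpoints therefore lies between $(N-1)/2$ and $N-1$. Trivially $N\le3^n$, and for i.i.d. data this cannot be improved beyond the base of the exponential.

**Theorem 1.** *Exponential Paths for I.I.D. Data.* There are $c,C>0$, depending only on $\tau$, for which the following holds. The inputs are i.i.d. and $y_i=m(x_i)+\xi_i$, where $|m|\le C$ and the $\xi_i$ are independent standard normal variables, independent of the inputs.

(a) Let $k$ be the linear kernel, or a Gaussian kernel of any bandwidth, on $\mathbb R^{n+3}$. For every large $n$ there are a function $m$ and an input density on the unit ball such that $N\ge e^{cn}$ with probability at least $1-e^{-cn}$.

(b) There are a $C^\infty$ kernel on $[0,1]$ and a function $m$, neither depending on $n$, such that for uniform inputs, almost surely $N\ge\exp(cn/\log^2n)$ for all large $n$.

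Both bounds also hold for $N_{\rm resp}$, at a suitable $\lambda$ and with $x_n$ replaced by a suitable test input. These two choices do not depend on the sample.

The proof is in Appendix A. Its starting point is a pair of sample points with opposite feature vectors $\pm z$. Between their kinks the slopes of their losses cancel, so $h=f(z)$ can move freely in an interval. A weak penalty $(h-u)^2$ then sets $h$ to the value of $u$ clipped to that interval.

By stacking such penalties, we make (1) compute the recursion $u\mapsto A(u-2\operatorname{clip}(u))$. Sampling spoils most of the units, but a spoiled unit still passes on every oscillation it receives. Each of the remaining units triples the number of oscillations.

### 2.2 Transitions and Threshold Length

For the upper bounds the inputs are arbitrary and fixed. Random inputs are covered by conditioning.

**Definition.** The responses are *$\phi$-regular* if they are independent, $\mathbb E|y_i|\le1$, and each $y_i$ has a density $p_i(v)\le\phi e^{-|v|}$.

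After a change of units, this includes bounded responses with bounded densities. It also includes Gaussian noise around a bounded regression function, and hence the models of Theorem 1.

**Definition.** A *transition* is a change in one of the $2n$ indicators $\mathbf 1[r_i>0]$ and $\mathbf 1[r_i<0]$. The *thresholds* $V_i^+$ and $V_i^-$ are the fitted values at $x_i$ when $y_i$ is sent to $+\infty$ and $-\infty$. The *length* of a threshold along a path is

$$\operatorname{len}(V_i^\pm)=\int p_i(V_i^\pm)\,|dV_i^\pm|.$$

An infinite threshold has length zero. The number of patterns is at most one more than the number of transitions.

**Theorem 2.** *Transitions Equal Length in Expectation.* For independent responses with densities, the expected number of transitions on any interval of the regularization path is $\sum_{i,\pm}\mathbb E\operatorname{len}(V_i^\pm)$. The same holds on the response path for the points $i<n$, and point $n$ makes at most two transitions.

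We bound these lengths by the total decrease of the loss.

**Theorem 3.** *Polynomial Bounds under Regularization.* Suppose $k(x,x)\le1$ and the responses are $\phi$-regular. Then, for all $\lambda_0,\lambda>0$,

$$\text{(a)}\quad \mathbb E\,N([\lambda_0,\infty))\le1+\frac{4\phi n}{\sqrt{\lambda_0}},\qquad\qquad\text{(b)}\quad \mathbb E\,N_{\rm resp}\le2n+1+\frac{16\phi}{\lambda}.$$

For constant $\phi$ and $\lambda\ge1/n$, the two paths thus have $O(n^{3/2})$ and $O(n)$ expected pieces. The long paths of Theorem 1(a) can occur only at exponentially small $\lambda$. The proofs are in Appendix B.

## 3 Insights from Path Complexity

### 3.1 Weight Jitter

Noise in the responses moves the kinks of the loss but leaves its slopes unchanged, so the cancellation behind Theorem 1 survives. To remove it we perturb the slopes as well.

**Definition.** For $0<\delta\le1$, *$\delta$-jitter* sets $w_i=1+\delta E_i$, where the $E_i$ are independent standard exponential variables, independent of the data.

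This changes the objective by a factor of at most $1+\delta\max_iE_i$. So with probability at least $1-1/n$, the jittered solution is optimal for the unweighted problem within a factor $1+2\delta\log n$, simultaneously for all $\lambda$.

Let $\operatorname{df}(\lambda)=\mathbb E\,\#\{i:r_i=0\}\le n$. This is the usual measure of degrees of freedom for the estimator (Li, Liu and Zhu, 2007).

**Theorem 4.** *A Bound for Every Kernel.* For any kernel, any inputs, $\phi$-regular responses and $\delta$-jitter:

(a) on every interval $J$,
$$\mathbb E\,N(J)\le1+3n\left(\frac{\phi}{\tau_*\delta}\int_J\operatorname{df}(\lambda)\,\frac{d\lambda}{\lambda}\right)^{1/2};$$

(b) on the whole path, with $C_\tau$ depending only on $\tau$,
$$\mathbb E\,N\le C_\tau\,n^2\sqrt{\frac{\phi\log n}{\delta}}.$$

The main step is an inequality between derivatives. A threshold can move quickly with $\lambda$ only if the loss is falling quickly or the threshold is very sensitive to the weight of its own point. The threshold is monotone in that weight, so a random weight rarely lands where the sensitivity is large.

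### 3.2 The Square Roots Are Necessary

**Theorem 5.** *Optimal Exponents.* Let $\tau=1/2$ and $D\ge5$. There are $n=4D+3$ inputs in a unit ball, and $O(D^2)$-regular responses, such that for the linear kernel, almost surely,

$$N([\lambda_0,\infty))\ge2^{D-2}\qquad\text{for some fixed }\lambda_0=\Omega(4^{-D}/D).$$

The same holds with probability at least $1/2$ under $\delta$-jitter, for some $\delta=\Omega(4^{-D}/D^2)$.

Hence no bound of the form $\operatorname{poly}(n,\phi)\,\lambda_0^{-a}$ or $\operatorname{poly}(n,\phi)\,\delta^{-a}$ holds with $a<1/2$. Theorems 4 and 5 are proved in Appendix C.

## 4 Discussion

Kernel quantile regression has no general polynomial bound on its number of breakpoints, even for i.i.d. data from one fixed model with Gaussian noise. With noisy responses, a polynomial bound holds as soon as either the regularization or a jitter of the weights is at least inverse polynomial.

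We have not shown that the powers of $n$ in Theorems 3 and 4 are optimal. Our lower bounds use a specially built design or kernel, so a linear bound remains possible for standard kernels with a fixed input density. The upper bounds allow an unpenalized intercept but no further unpenalized covariates. They count pieces and do not address the numerical precision needed to follow them.

# Appendix

## A Proofs for Section 2.1

### A.1 Optimality Conditions

Problem (1) minimizes $t\sum_jw_j\rho(r_j)+\frac12\|f\|^2$. Put $W=\sum_jw_j$. A pair $(b,f)$ is optimal exactly when

$$f=t\sum_j\alpha_jk(x_j,\cdot),\qquad\sum_j\alpha_j=0, \tag{2}$$

where $\alpha_j=\tau w_j$ if $r_j>0$, $\alpha_j=(\tau-1)w_j$ if $r_j<0$, and $\alpha_j$ lies between these values if $r_j=0$.

An optimal $b$ is the smallest one exactly when $\sum_{r_j<0}w_j<\tau W$. It is the lower weighted $\tau$-quantile of the numbers $y_j-f(x_j)$, so at least one residual is zero.

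Let $K$ be the Gram matrix, $\Pi$ the orthogonal projection onto vectors with zero sum, and $\tilde K=\Pi K\Pi$. With $\boldsymbol\alpha=(\alpha_j)_j$, condition (2) gives

$$\Pi v=t\tilde K\boldsymbol\alpha,\qquad\|f\|^2=t^2\boldsymbol\alpha^\top\tilde K\boldsymbol\alpha. \tag{3}$$

**Lemma 1.** *Patterns Occupy Intervals.* Both paths are continuous. Each pattern occupies an interval on which $(b,f)$ is affine in the path parameter.

*Proof.* Strong convexity makes $f$ continuous, and the quantile $b$ is continuous in $f$ and $y$. For a fixed pattern, the conditions above define a convex set in $(t,b,f,t\boldsymbol\alpha)$. At fixed $t$, they define a convex set in $(y_n,b,f,\boldsymbol\alpha)$. So a convex combination of two solutions with the same pattern is the solution at the intermediate parameter, and has that pattern. ∎

### A.2 A Folding Block

Put $\eta=\tau_*/8$, and fix $a\ge1$ with $\mathbb P(|\xi_1|>a)\le\eta$. A *block* has a depth $D$, a size bound $M\ge10a$, and a small parameter $\varepsilon$. Set $d=D+2$, $B=4M+1$ and $A=2B$. For $h=(h_0,\dots,h_d)$, define the linear forms

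$$u_0=u_1=u_2=0,\qquad u_3=A(4h_0-h_1+h_2),\qquad u_{\ell+1}=A(u_\ell-2h_\ell)\quad(\ell\ge3),$$

and let $e_\ell=h_\ell-u_\ell$.

Since $u_\ell$ depends only on $h_0,\dots,h_{\ell-1}$, the map $h\mapsto\beta=(\varepsilon^{\ell/2}e_\ell)_\ell$ is invertible. Define $z_\ell\in\mathbb R^{d+1}$ by $\langle\beta,z_\ell\rangle=h_\ell$. The linear function with values $h_\ell$ at the $z_\ell$ then has squared norm $\sum_\ell\varepsilon^\ell e_\ell^2$.

Use the linear kernel on a Hilbert space containing $\mathbb R^{d+1}$. Call a data set of $n\le M$ points *admissible* if:

1. Each input is $z_0$, $z_1$, some $\pm z_\ell$ with $\ell\ge3$, or a vector orthogonal to $\mathbb R^{d+1}$. For the response path we instead require $x_n=z_2$ of the last input.
2. All $|y_i|\le M$.
3. Fewer than $\tau_*n$ points fail to satisfy both $x_i=0$ and $|y_i|\le a$.
4. Each of $z_0,z_1$ occurs, and less than a fraction $\tau_*$ of its responses lie outside $[3a,5a]$.

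Call $\ell\ge3$ *folding* if $z_\ell$ and $-z_\ell$ each occur exactly once, with responses $y_+,y_-\ge a+1$.

Condition 3 forces $|b|\le a$ everywhere on the path. Let $\Lambda_\ell(h_\ell)$ be the total loss of the points at $\pm z_\ell$, at the current $b$. Let $I_\ell$ be its interval of minimizers. Whatever the current $b$ is:

- If there are no such points, $I_\ell=\mathbb R$. Otherwise $I_\ell\subset[-2M,2M]$, because all the kinks lie there.
- Condition 4 gives $I_0,I_1\subset[2a,6a]$.
- If $\ell$ is folding, then $\Lambda_\ell(h)=\rho(y_+-b-h)+\rho(y_--b+h)$, so $I_\ell=[b-y_-,\,y_+-b]\supset[-1,1]$.

Write $\operatorname{clip}_\ell$ for the projection onto $I_\ell$.

**Lemma 2.** *The Solution Evaluates a Network.* If $\varepsilon$ is small enough in terms of $D,M,\tau$, then for every admissible data set and all $t\in[\varepsilon^{1/2},\varepsilon^{-1/2}]$,

$$|h_\ell-\operatorname{clip}_\ell(u_\ell)|\le1/8\qquad(1\le\ell\le d).$$

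This also holds for $\ell=0$ at $t=\varepsilon^{-1/2}$. At $t=\varepsilon^{1/2}$ we have $|h_0|\le1/8$.

*Proof.* Constants $C$ in this proof depend only on $D,M,\tau$. Optimality in the coordinate $h_\ell$ gives

$$-\frac{\varepsilon^\ell}{t}(e_\ell+\theta_\ell)\in\partial\Lambda_\ell(h_\ell),\qquad\theta_\ell=-\sum_{j>\ell}\varepsilon^{j-\ell}e_j\frac{\partial u_j}{\partial h_\ell}. \tag{4}$$

In particular $|\theta_\ell|\le C\varepsilon\|e\|_\infty$.

We first bound $e$. The optimal loss is at most the loss of the zero fit, which is at most $M^2$. So $|h_\ell|\le C$ whenever $z_\ell$ or $-z_\ell$ occurs. If neither occurs, (4) gives $e_\ell=-\theta_\ell$. Induction on $\ell$ yields $|h_\ell|+|e_\ell|\le C(1+\varepsilon\|e\|_\infty)$. For small $\varepsilon$ it follows that $\|e\|_\infty\le C$ and $|\theta_\ell|\le C\varepsilon$.

Now suppose $\varepsilon^\ell/t\le\varepsilon^{1/2}$, which covers every case except the last. The subgradient in (4) then has size at most $C\varepsilon^{1/2}$. The slopes of $\Lambda_\ell$ lie in the finite set $\{j\tau+j':j,j'\in\mathbb Z,\ |j|,|j'|\le M\}$. For small $\varepsilon$, the subgradient is smaller in size than every nonzero slope, so $h_\ell\in I_\ell$.

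A subgradient at a minimizer belongs to the normal cone of the set of minimizers. Thus $u_\ell-\theta_\ell-h_\ell$ is normal to $I_\ell$ at $h_\ell$, which says that $h_\ell=\operatorname{clip}_\ell(u_\ell-\theta_\ell)$. The claim follows because clipping is 1-Lipschitz.

Finally, (4) gives $|h_0|\le tM+|\theta_0|$, which is small at $t=\varepsilon^{1/2}$. ∎

**Lemma 3.** *Tripling.* Take $\varepsilon$ as in Lemma 2, and suppose an admissible data set has $Q\ge1$ folding indices. Then a difference of two fitted values alternates strictly in sign at $3^{Q-1}+1$ points of the regularization path. The same holds on the response path at $t=\varepsilon^{1/2}$. Any path with such an alternation has at least $3^{Q-1}/2$ patterns.

*Proof.* A *sweep* of $u_\ell$ is a parameter interval at whose ends $u_\ell$ equals $-B$ and $B$, in either order.

By Lemma 2, $4h_0-h_1+h_2\le-1$ at $t=\varepsilon^{1/2}$, and $4h_0-h_1+h_2\ge1$ at $t=\varepsilon^{-1/2}$. On the response path $I_2=\{y_n-b\}$, and the same two inequalities hold at $y_n=-M$ and $y_n=M$. In both cases $u_3$ has a sweep, by continuity.

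Lemma 2 also shows that $u_{\ell+1}/A$ is within $1/4$ of $u_\ell-2\operatorname{clip}_\ell(u_\ell)$. Consider this last expression at the ends of a sweep of $u_\ell$. If $I_\ell=\mathbb R$, it equals $-u_\ell$. Otherwise it has the sign of $u_\ell$ and size at least $B-4M=1$. So every sweep of $u_\ell$ contains a sweep of $u_{\ell+1}$.

If $\ell$ is folding, choose points in order along the sweep at which $u_\ell=-B,-1,1,B$. There the expression is at most $-1$, equal to $1$, equal to $-1$, and at least $1$. So the sweep contains three sweeps of $u_{\ell+1}$ with disjoint interiors.

For the last folding index $\ell$, we obtain $3^{Q-1}$ sweeps of $u_\ell$. On each of them $h_\ell$ changes sign strictly, and $2h_\ell$ is the difference of the fitted values at $\pm z_\ell$. By Lemma 1, the interval of one pattern contains at most two points of an alternating sequence. ∎

Multiplying all inputs by a constant only rescales $\lambda$, so Lemma 3 applies to rescaled blocks as well.

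### A.3 Proof of Theorem 1

*(a)* Take a block with $D=M=n$. Give mass $\eta$ to each of $z_0,z_1$, mass $\eta/(2n)$ to each $\pm z_\ell$ with $\ell\ge3$, and mass $1-3\eta$ to $0$. Let $m=4a$ at $z_0,z_1$ and $m=0$ elsewhere.

Condition 2 fails with probability at most $e^{-cn}$, by the Gaussian tail bound. A point is exceptional in condition 3 with probability at most $4\eta=\tau_*/2$. For condition 4, the variables $\mathbf 1[x_i=z_j](\tau_*-\mathbf 1[|\xi_i|>a])$ have mean at least $7\eta^2$ for $j=0,1$. Hoeffding's inequality therefore gives admissibility with probability at least $1-e^{-cn}$.

Each index is folding with probability

$$n(n-1)\Big(\frac\eta{2n}\Big)^2\Big(1-\frac\eta n\Big)^{n-2}\,\mathbb P(\xi_1\ge a+1)^2\ge c.$$

Changing one sample point changes $Q$ by at most two. By McDiarmid's inequality, $Q\ge cn$ with probability at least $1-e^{-cn}$, after decreasing $c$. These estimates persist when the last input is replaced by $z_2$. Lemma 3 now proves the claim for this atomic distribution and the linear kernel.

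To obtain a density and the Gaussian kernel, replace each random input $x_i$ by $\gamma(x_i+\gamma U_i)$, with $U_i$ uniform on the unit ball. Replace the test input by $\gamma z_2$. Keep the responses, so that $m$ is constant on each of the resulting balls, which are disjoint for small $\gamma$. For either kernel, a fixed positive multiple of $\gamma^{-2}\tilde K_\gamma$ tends to the original $\tilde K$ as $\gamma\to0$. For the Gaussian kernel this follows by expanding the exponential, since centering the matrix $(-\frac12\|x_i-x_j\|^2)_{ij}$ gives $\tilde K$.

The fitted values are continuous in $\tilde K$. Indeed, $\boldsymbol\alpha$ maximizes $y^\top\boldsymbol\alpha-\frac t2\boldsymbol\alpha^\top\tilde K\boldsymbol\alpha$ over a fixed compact set. Limit points of maximizers are maximizers, and all maximizers share the same $\tilde K\boldsymbol\alpha$. So $\Pi v$ converges by (3), and $v$ is obtained from $\Pi v$ by adding the lower quantile of $y-\Pi v$.

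The finitely many strict inequalities of Lemma 3 thus persist for small $\gamma$, after rescaling $\lambda$. By Fatou's lemma, a sufficiently small deterministic $\gamma$ loses at most $e^{-cn}$ in probability.

*(b)* For $j\ge1$, put $\pi_j=1/(2j^2)$. Take mutually orthogonal blocks with $M_j=\max(2^{j+1},10a)$ and $D_j=\lceil\pi_j2^j\rceil$. Assign disjoint subintervals of $[0,1]$ to the vectors of block $j$: length $\eta\pi_j$ to each of $z_0,z_1$, and length $\eta\pi_j/(2D_j)$ to each $\pm z_\ell$ with $\ell\ge3$.

Let $\Phi_j$ be a smooth map that equals the assigned vector on each such interval. Outside these intervals let it vanish, except on a transition set of length at most $\eta8^{-j}$. Let it take the value $z_2$ somewhere in that set. The supports of the $\Phi_j$ can be chosen disjoint, and their total length is at most $3\eta$.

Rescale $\Phi_j$ to have $C^j$ norm at most $2^{-j}$. Then

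$$k(x,x')=\sum_j\langle\Phi_j(x),\Phi_j(x')\rangle$$

is a $C^\infty$ kernel. Let $m=4a$ on all the intervals assigned to a $z_0$ or $z_1$, and $m=0$ elsewhere.

For $2^j\le n<2^{j+1}$, apply Lemma 3 to block $j$. The probability that one of the first $2^{j+1}$ inputs falls in its transition set is at most $2\cdot4^{-j}$. For large $j$, each $\pm z_\ell$ receives between $\eta/4$ and $\eta$ points in expectation, so $\mathbb EQ\ge cD_j\ge cn/\log^2n$.

The concentration bounds from (a) give conditions 2–4 and $Q\ge\frac12\mathbb EQ$, except with probability $\exp(-cn/\log^4n)$. The transition-set probabilities are summable over $j$, and these are summable over $n$. The Borel–Cantelli lemma completes the proof. ∎

## B Proofs for Section 2.2

### B.1 Notation and Preliminary Results

We allow weights $w_j\ge1$. Fix $i$, and put

$$L(b,f)=\sum_{j\ne i}w_j\rho(r_j),\qquad L_0=\sum_{j\ne i}w_j|y_j|,\qquad W'=\sum_{j\ne i}w_j.$$

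Replace point $i$ by a constant force $\alpha$:

$$\min_{b,f}\ t\big[L(b,f)-\alpha(b+f(x_i))\big]+\tfrac12\|f\|^2. \tag{5}$$

For $-\tau W'<\alpha\le(1-\tau)W'$, the smallest optimal intercept at a given $f$ is

$$b=\min\Big\{b':\ \sum_{j\ne i}w_j\mathbf 1[y_j-f(x_j)\le b']\ge\tau W'+\alpha\Big\}. \tag{6}$$

At the solution, let $V(\alpha,t)=b+f(x_i)$ and $G(\alpha,t)=L-\alpha V$. Above this range of $\alpha$ put $V=+\infty$, and below it put $V=-\infty$. All integrands below are taken to be zero where $V$ is infinite.

The thresholds are $V_i^+=V(\tau w_i,t)$ and $V_i^-=V((\tau-1)w_i,t)$. The function $V(\cdot,\cdot)$ depends on neither $y_i$ nor $w_i$. Equations (2) and (3), and Lemma 1, hold for (5) with $\alpha_i=\alpha$.

**Lemma 4.** *Thresholds.* We have $r_i>0$ exactly when $y_i>V_i^+$, and $r_i<0$ exactly when $y_i<V_i^-$. Moreover, $V$ is nondecreasing in $\alpha$.

*Proof.* Near any pair $(b,f)$ with $b+f(x_i)<y_i$, the original objective differs by a constant from (5) with $\alpha=\tau w_i$. Both are convex. Such a pair is therefore the optimum with smallest intercept for one problem exactly when it is for the other. If $V_i^+=+\infty$, problem (5) has no such optimum, so $r_i>0$ is impossible. Negative residuals are treated in the same way.

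Adding the optimality inequalities for two forces $\alpha,\alpha'$ gives $(\alpha-\alpha')(V(\alpha,t)-V(\alpha',t))\ge0$. ∎

A dot denotes the derivative in $s=\log t$ at fixed $\alpha$.

**Lemma 5.** *Derivatives.* For each $\alpha$ with $V$ finite, and all but finitely many $t$,

$$-\dot G=\|\dot f\|^2/t,\qquad\|\dot f\|\le\|f\|.$$

If $k(x,x)\le1$, then also $|\dot V|\le2\|\dot f\|$. For every kernel and almost every $(\alpha,t)$,

$$\dot V^2\le(\partial_\alpha V)(-\dot G). \tag{7}$$

*Proof.* Divide $\mathcal H$ into finitely many relatively open polyhedral cells, according to the ordering and ties of the numbers $y_j-f(x_j)$ for $j\ne i$. Divide the range of $\alpha$ at the finitely many points where $\tau W'+\alpha$ is a subset sum of the weights. On each cell and each part of that range, (6) selects a fixed index $j$. So $L$ and $V$ are affine in $f$ there, with $\nabla V=k(x_i,\cdot)-k(x_j,\cdot)$.

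The set of $(\alpha,t)$ for which the solution lies in a given cell is semialgebraic. Hence the cell is locally constant for almost every $(\alpha,t)$. For fixed $\alpha$, it is locally constant in $t$ outside a finite set.

Let $P$ project onto the direction space of the cell, and let $f_0$ be the point of least norm in its affine hull. Stationarity within the cell gives

$$f=f_0-tP(\nabla L-\alpha\nabla V).$$

Thus $\dot f=f-f_0$ is orthogonal to $f_0$, which gives $\|\dot f\|\le\|f\|$. Differentiating also gives

$$\dot G=-\|\dot f\|^2/t,\qquad\dot V=\langle P\nabla V,\dot f\rangle,\qquad\partial_\alpha V=t\|P\nabla V\|^2.$$

The remaining claims follow from the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *Total Decrease.* For $\alpha\ne0$,

$$\int_{\mathbb R}e^{-|V|}(-\dot G)\,ds\le L_0+|\alpha|.$$

*Proof.* Comparison with $(b,f)=(0,0)$ gives $G\le L_0$. Since $L\ge0$, we have $G\ge-|\alpha||V|$, and so $e^{-|V|}\le\min(1,e^{G/|\alpha|})$. The function $G$ is continuous and nonincreasing in $s$. The integral is therefore at most $\int_{-\infty}^{L_0}\min(1,e^{g/|\alpha|})\,dg=L_0+|\alpha|$. ∎

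### B.2 Proof of Theorem 2

Condition on everything except $y_i$. Each finite threshold is then a fixed continuous function with finitely many affine pieces. Almost surely $y_i$ avoids its values at the ends of the pieces. By Lemma 4, the transitions of the corresponding indicator are exactly the crossings of the level $y_i$. One affine piece is crossed with probability $\int p_i(V)|dV|$, taken over that piece. Summing over pieces, signs and points proves the identity.

On the response path, $V_n^\pm$ do not depend on $y_n$. So each indicator of point $n$ changes at most once. ∎

### B.3 Proof of Theorem 3

*(a)* Let $t_0=1/(n\lambda_0)$. Lemma 5, the Cauchy–Schwarz inequality and Lemma 6 give

$$\operatorname{len}(V_i^\pm)\le2\phi\int_{-\infty}^{\log t_0}e^{-|V|}\sqrt{t\,(-\dot G)}\,ds\le2\phi\sqrt{t_0(L_0+1)}.$$

Since $\mathbb E(L_0+1)\le n$, the expectation is at most $2\phi/\sqrt{\lambda_0}$. Sum over the $2n$ thresholds and apply Theorem 2.

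*(b)* Fix $i<n$ and $\alpha\in\{\tau,\tau-1\}$. Follow the solution of (5) as $S=y_n$ varies, with primes denoting derivatives in $S$. The optimal value is convex in $S$, with slopes in $[t(\tau-1),t\tau]$. On each piece $G$ and $f$ are affine, so the second derivative of the optimal value is $\|f'\|^2$. Hence

$$\int\|f'\|^2\,dS\le t.$$

Let $Z\ne\emptyset$ be the set of indices $j\ne i$ with zero residual on a piece. Between two points of that piece, only the multipliers in $Z$ can change. By (2),

$$\sum_{j\in Z}\Delta\alpha_j=0,\qquad\|\Delta f\|^2=t\sum_{j\in Z}\Delta\alpha_j\,\Delta v_j=t\,\Delta\alpha_n\,\Delta S\,\mathbf 1[n\in Z].$$

So if $f'\ne0$, then $Z$ contains $n$ and some other index $j$. In that case $f'(x_n)-f'(x_j)=1$, which forces $\|f'\|\ge1/2$. It follows that $\int\|f'\|\,dS\le2t$.

For any $j\in Z$ we have $V'=\mathbf 1[j=n]-f'(x_j)+f'(x_i)\ge-2\|f'\|$. Therefore

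$$\operatorname{len}(V)=\int p_i(V)V'\,dS+2\int p_i(V)\max(-V',0)\,dS\le1+8\phi t.$$

Theorem 2 gives $\mathbb EN_{\rm resp}\le3+2(n-1)(1+8\phi t)\le2n+1+16\phi/\lambda$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 4

Fix $i$. Let $\mathbb E_i$ and $\mathbb P_i$ refer to $(w_i,y_i)$, with the other data fixed.

The density of $\tau w_i$ vanishes for $\alpha\le0$. For $\alpha>0$ it is at most $\mathbb P(\tau w_i\ge\alpha)/(\tau\delta)$. For the upper threshold, this gives

$$\mathbb E_i\big[p_i(V)\,\partial_\alpha V\big]\le\frac1{\tau\delta}\,\mathbb E_i\int_0^{\tau w_i}p_i(V(\alpha,t))\,\partial_\alpha V(\alpha,t)\,d\alpha\le\frac{\mathbb P_i(r_i=0)}{\tau_*\delta}. \tag{8}$$

The last step uses Lemma 4. The inner integral is at most the probability that $y_i\in[V(0,t),V_i^+]$, and this event implies $r_i=0$. The same argument gives the final bound in (8) for the lower threshold.

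*(a)* Let $\Sigma$ be a measurable set of values of $s$. Apply (7), then the Cauchy–Schwarz inequality, then (8) and Lemma 6. Since $\mathbb E(L_0+w_i)\le2n$,

$$\mathbb E\int_\Sigma p_i(V)|\dot V|\,ds\le\left(\frac1{\tau_*\delta}\int_\Sigma\mathbb P(r_i=0)\,ds\right)^{1/2}(2\phi n)^{1/2}.$$

Summing over $i$ and both signs, with Cauchy–Schwarz once more, gives

$$\sum_{i,\pm}\mathbb E\int_\Sigma p_i(V)|\dot V|\,ds\le2\sqrt2\,n\left(\frac{\phi}{\tau_*\delta}\int_\Sigma\operatorname{df}\,ds\right)^{1/2}. \tag{9}$$

The proof of Theorem 2 applies conditionally on the weights, so (a) follows.

*(b)* We show that the thresholds barely move unless $1/t$ is close to an eigenvalue of $\tilde K$. If $\tilde K=0$, the path is constant. Otherwise put $\Delta(s)=\min_\mu|s+\log\mu|$, where $\mu$ ranges over the nonzero eigenvalues.

Expand (3), for problem (5), in an eigenbasis of $\tilde K$. An eigenvalue $\mu>0$ contributes $t\mu\hat\alpha^2=\hat v^2/(t\mu)$ to $\|f\|^2/t$, where $\hat\alpha$ and $\hat v$ are the corresponding coordinates of $\boldsymbol\alpha$ and $v$. Use the first expression when $t\mu\le1$ and the second otherwise. By Lemma 5,

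$$-\dot G\le\|f\|^2/t\le e^{-\Delta(s)}\big(\|\boldsymbol\alpha\|^2+\|v\|^2\big).$$

Here $\|\boldsymbol\alpha\|\le W$. The bound $G\le L_0$ gives $\tau_*\sum_{j\ne i}|y_j-v_j|\le L_0+w_i|V|$, so $\|v\|\le C_\tau(L_0+w_i|V|)$. Since $V^2e^{-|V|}$ is bounded,

$$p_i(V)(-\dot G)\le C_\tau\,\phi\,e^{-\Delta(s)}(W+L_0)^2.$$

Apply (7) and (8), with the Cauchy–Schwarz inequality under $\mathbb E_i$, and then average over the other data. We have $(\mathbb E_i(W+L_0)^2)^{1/2}\le W'+L_0+3$, whose mean is $O(n)$. So for almost every $s$,

$$\mathbb E\big[p_i(V)|\dot V|\big]\le C_\tau\,n\sqrt{\phi/\delta}\;e^{-\Delta(s)/2}. \tag{10}$$

Take $\Sigma=\{s:\Delta(s)\le2\log n\}$, which has measure at most $4n\log n$. By (9) and $\operatorname{df}\le n$, it contributes at most $6n^2\sqrt{\phi\log n/(\tau_*\delta)}$ to the total expected length. Outside $\Sigma$ we have $\int e^{-\Delta(s)/2}ds\le4$. By (10), that part contributes at most $C_\tau n^2\sqrt{\phi/\delta}$ over all $2n$ thresholds. Theorem 2 completes the proof. ∎

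### C.2 Proof of Theorem 5

Set

$$\epsilon=\frac1D,\qquad g=2+2\epsilon,\qquad R=\frac{2g}{1-2\epsilon},\qquad c_\ell=\tfrac12R^{-\ell},\qquad t_*=24DR^D.$$

Then $g\le3$, $R\ge4$ and $R^D=O(4^D)$. Give $h=(h_0,\dots,h_D)$ the squared norm $\sum_\ell\nu_\ell h_\ell^2$, where $\nu_0=6t_*$ and $\nu_\ell=12R^{D-\ell}$ for $\ell\ge1$.

We specify each input by the linear form $f(x)$ in $h$. Each response is the listed value plus independent uniform noise on $[0,\epsilon]$.

| Points | $f(x)$ | Response before noise |
|---|---|---|
| $(\ell,\pm)$ for $1\le\ell\le D$ | $\pm gh_{\ell-1}-h_\ell$ | $1+\epsilon$ |
| one upper point | $2h_0+2\sum_{\ell\ge1}(1-c_\ell)h_\ell$ | $2D+3$ |
| one anchor | $0$ | $0$ |
| $2D+1$ lower points | $0$ | $-1$ |

All coefficients have size at most $3$, and $\sum_\ell1/\nu_\ell\le1/9$. So all inputs lie in the unit ball. We allow arbitrary weights in $[1,1+\delta']$, where $\delta'=\epsilon c_D/5$.

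*Candidate solutions.* Let $b$ be the response of the anchor. Put $o_\ell^\pm=y_{(\ell,\pm)}-b$, which lies in $(1,1+2\epsilon)$ almost surely. For each $\omega\in\{\pm1\}^D$ with $\omega_1=\omega_2=1$, define

$$h_D=0,\qquad h_{\ell-1}=\omega_\ell\,(h_\ell+o_\ell^{\omega_\ell})/g.$$

By backward induction, $|h_\ell|\le1$ and $h_{\ell-1}$ has sign $\omega_\ell$. In particular $h_0\in[1/3,1]$.

Point $(\ell,\omega_\ell)$ has zero residual, while $(\ell,-\omega_\ell)$ has residual $2h_\ell+o_\ell^++o_\ell^->0$. The upper point has positive residual, and the lower points have negative residuals. The $2^{D-2}$ candidates therefore have distinct patterns. It remains to show that each is the solution for some $t\in[t_*,18t_*]$.

*Multipliers.* Give point $(\ell,\omega_\ell)$ the multiplier $w_{(\ell,\omega_\ell)}/2-\mu_\ell$, and set $\mu_{D+1}=0$. The first condition in (2) becomes

$$\mu_\ell=c_\ell+\frac{\nu_\ell h_\ell}{t}+\omega_{\ell+1}g\mu_{\ell+1}-\zeta_\ell\quad(\ell\ge1),\qquad\frac{\nu_0h_0}{t}=1-g\mu_1+\zeta_0. \tag{11}$$

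The terms $\zeta_\ell$ collect the effect of the differences $w_j-1$. They do not depend on $t$, and $|\zeta_\ell|\le\frac{\delta'}2(4+2g)\le\epsilon c_D$.

Use the first equations in (11) to define $\mu_\ell(t)$. For $t\ge t_*$ and $\ell\ge1$ we have $\nu_\ell/t\le\epsilon c_\ell$. Backward induction gives

$$|\mu_\ell-c_\ell|\le(2\epsilon+2g/R)\,c_\ell=c_\ell.$$

Thus $0\le\mu_\ell\le R^{-\ell}$, so these multipliers are feasible and $0\le g\mu_1\le1/2$.

The right side of the last equation in (11) lies strictly between $1/3$ and $2$. Its left side is at least $2$ at $t_*$ and at most $1/3$ at $18t_*$. By continuity, it holds at some intermediate $t$.

The condition $\sum_j\alpha_j=0$ determines the multiplier of the anchor. Its size is at most $\sum_\ell\mu_\ell+n\delta'/2\le1/2$, so it is feasible. The negative residuals have total weight at most $(2D+1)(1+\delta')<W/2$, so $b$ is the smallest optimal intercept. Every candidate therefore lies on the path.

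*Rescaling.* Divide the responses by $2D+4$, which divides the relevant values of $t$ by the same factor. The responses now lie in $[-1,1]$ and are $O(D^2)$-regular. All the patterns occur at $t=O(4^D)$, that is, at $\lambda=\Omega(4^{-D}/D)$.

Finally, take $\delta=\delta'/D=\Omega(4^{-D}/D^2)$. The jittered weights lie in $[1,1+\delta']$ with probability at least $1-(4D+3)e^{-D}\ge1/2$. ∎
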